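\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the number of stages in optimal\\ generalized group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many stages of parallel group tests are needed to find a defective edge of a hypergraph $(V,E)$ with the asymptotically optimal number $(1+o(1))\log_2|E|$ of tests. The maximal edge size $d$ is fixed and $|E|\to\infty$. For every $d$-uniform hypergraph we give a deterministic algorithm with $O(d\log d)$ stages and $\log_2|E|+O_d(\log\log|E|)$ tests, and we show that some $d$-uniform hypergraphs require $\Omega(d)$ stages. For randomized algorithms with vanishing error probability, the worst-case number of stages is $\Theta(d)$. For deterministic algorithms uniformity is essential: there are hypergraphs with edges of sizes 2 and 3 for which no bounded number of stages is enough. We also show that two deterministic stages are not enough for all graphs, so the known 3-stage algorithm has the least possible number of stages.
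\end{abstract}

\section*{Introduction}

In group testing~\cite{dorfman} a population contains a few defective elements. A test on a subset tells whether the subset contains a defective, and all defectives have to be identified with as few tests as possible. In the generalized problem~\cite{triesch,gonen} we are given a hypergraph $H=(V,E)$, and the set of defectives is an unknown edge $e\in E$. We say that $H$ has \emph{rank $d$} if its edges are nonempty sets of size at most $d$. It is \emph{$d$-uniform} if all edges have size $d$, and \emph{$d$-partite} if $V$ is divided into $d$ parts and each edge has exactly one vertex in each part. The classical problem is the case of the complete $d$-uniform hypergraph.

All logarithms below are binary. Every deterministic algorithm needs at least $\log|E|$ tests in the worst case; this is the \emph{counting bound}. Adaptive algorithms come very close to it. Triesch~\cite{triesch}, extending a theorem of Damaschke~\cite{damaschke} on graphs, proved that $\lceil\log|E|\rceil+d-1$ tests suffice in rank $d$. In an \emph{$s$-stage} algorithm the tests are made in $s$ batches, and each batch, including its size, may depend on the results of the earlier ones. We say that $s$ stages \emph{attain the counting bound} on a class of hypergraphs if all its members have $s$-stage algorithms with at most $(1+o(1))\log|E|$ tests as $|E|\to\infty$. Throughout, $d\geq2$ is fixed. Constants in $O_d(\cdot)$ may depend on $d$, and those in $O(\cdot)$ are absolute. Algorithms are deterministic and make no errors unless we call them randomized. A randomized algorithm must keep to its numbers of tests and stages on every run.

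Vorobyev~\cite{note} proved that three stages attain the counting bound on all graphs. For the classical problem, four stages~\cite{dvps} and later two stages~\cite{two} were shown to suffice for $d=2$, and five stages for $d=3$~\cite{three}. The case $d>3$ is posed as an open problem in~\cite{three}. Randomized algorithms for the classical problem need only two stages~\cite{dm}. For arbitrary hypergraphs of rank $d$, Gonen, Langberg and Sprintson~\cite{gonen} gave a non-adaptive algorithm with $O(d\log|E|)$ tests. De~Bonis~\cite{db1,db2} designed algorithms with few stages, reaching $O(sd^{1/s}\log|E|+sd)$ tests in $s$ stages. These general bounds do not attain the counting bound.

We determine, up to a factor $O(\log d)$, how many stages it takes to attain the counting bound on all $d$-uniform hypergraphs. If $s(d)$ denotes the least such number, then
\[
\frac{\lfloor d/2\rfloor}{8}\leq s(d)\leq O(d\log d)
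\]
by Theorems~\ref{th:uniform} and~\ref{th:linear}. Our algorithm exceeds the counting bound by only $O_d(\log\log|E|)$ tests. We do not know whether the factor $\log d$ can be removed in general. It can be removed for $d$-partite hypergraphs, and also for randomized algorithms with vanishing error on all hypergraphs of rank $d$ (Theorem~\ref{th:partite}). The lower bound applies in both settings, so there the answer is $\Theta(d)$.

Without uniformity the deterministic problem changes completely. There are hypergraphs of rank 3 on which no bounded number of stages attains the counting bound. More precisely, for each fixed $d\geq3$ the number of stages needed for $(1+\eps)\log|E|$ tests on all large hypergraphs of rank $d$ has order $\log(1/\eps)$ as $\eps\to0$ (Theorems~\ref{th:rank} and~\ref{th:three}). Finally, we prove that $s(2)=3$, so no stage can be saved in the theorem of~\cite{note} (Theorem~\ref{th:graphs}).

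\section*{Optimal multistage algorithm for uniform hypergraphs}

\begin{theorem}\label{th:uniform}
In any $d$-uniform hypergraph the defective edge can be found in $O(d\log d)$ stages with at most $\log|E|+O_d(\log\log|E|)$ tests.
\end{theorem}

As in~\cite{note}, we sort vertices by degree. If a set of vertices of similar degrees contains exactly one defective, then one stage finds it with almost no waste. If the set contains several defectives, the same stage is wasteful, and we cannot cheaply tell which case holds. We therefore begin with tests that are balanced for every edge. Their results either let us separate two defectives or rule out more edges than the counting bound requires. This surplus is then doubled repeatedly until it pays for the possible waste.

Let $n=\lceil\log|E|\rceil$ be large. We delete isolated vertices, so $|V|\leq d2^n$. The algorithm maintains disjoint sets of vertices, called \emph{cells}. Each cell is known to meet $e$, and their union is known to contain $e$. Initially $V$ is the only cell. Tests contain only vertices of cells. A \emph{candidate} is an edge consistent with all results so far, and degrees are taken in the current family of candidates. Everything deduced about $e$ from the results holds for every candidate.

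A \emph{short question} is a map $\phi$ from the vertices to a set of size $n^{O_d(1)}$. To ask it, we divide the cells into the fibres of $\phi$, treat each piece as a single item, and apply a classical non-adaptive algorithm for at most $d$ defectives~\cite{eff}. This takes one stage and $O_d(\log n)$ tests. The pieces that meet $e$ become the new cells. If the number of cells grows, we have a \emph{split}. Otherwise each cell shrinks to a set on which $\phi$ is constant, and it keeps its name. The \emph{degree question} is $\phi(v)=\lceil\log\deg v\rceil$, with a special value for degree zero.

A \emph{find} is the removal of a cell that consists of one vertex. We record this vertex as defective and delete it from $e$ and from all candidates. The algorithm ends when no cells remain. There are at most $d-1$ splits and at most $d$ finds.

We need three propositions. The first is a standard estimate, proved by the method of Janson~\cite{janson}.

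\begin{proposition}\label{pr:tail}
Let $F$ be a family of sets of size at most $d$, possibly with repetitions, in which all degrees are at most a positive integer $\Delta$. Give the vertices independent random labels. Let $Z=\sum_{f\in F}\xi_f$, where $\xi_f\in\{0,1\}$ depends only on the labels in $f$. Then $\Pr(Z\geq2\Ex Z+d\Delta x)\leq\exp(-x)$ for all $x>0$.
\end{proposition}

\begin{proof}
Divide $F$ greedily into $\chi=d\Delta$ subfamilies of pairwise disjoint sets. The corresponding parts $Z_1,\ldots,Z_\chi$ of $Z$ are sums of independent indicators, so $\Ex\exp(Z_i)\leq\exp(2\Ex Z_i)$. H\"older's inequality gives $\Ex\exp(Z/\chi)\leq\exp(2\Ex Z/\chi)$. Now apply Markov's inequality.
\end{proof}

The second proposition doubles the surplus. The use of constant weight codes to separate defectives goes back to~\cite{dvps}. Given a cell $A$, call a candidate \emph{multiple} if it has at least two vertices in $A$.

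\begin{proposition}\label{pr:double}
Let $a,\sigma$ be positive integers and let $A$ be a cell with $|A|\leq2^a$. Suppose that there are at most $M$ candidates and that at most $M2^{-\sigma}$ of them are multiple. Put $j=1+\max(0,\lceil\log(a/\sigma)\rceil)$. Then we can reach a split or a find in at most $2j+1$ stages. If this uses $t$ tests and leaves the family $F'$ of candidates, then
\[
t+\log|F'|\leq\log M+O_d(j\log n).
\]
\end{proposition}

\begin{proof}
We work in rounds, updating $A$, $M$ and $\sigma$ so that
\begin{equation}\label{eq:inv}
\#\{\text{candidates}\}\leq M,\qquad
\#\{\text{multiple candidates}\}\leq M\max\left(2^{-\sigma},|A|^{-1}\right).
\end{equation}
A round starts with the degree question. If it gives a split, we stop. Otherwise \eqref{eq:inv} still holds. Before the question, all vertices of the new cell $A$ had degrees in $(\Delta/2,\Delta]$ for some power of two $\Delta$. Hence their degrees are now at most $\Delta$, and
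\begin{equation}\label{eq:deg}
\Delta\leq2dM/|A|.
\end{equation}

Next we take a map $\psi\colon A\to\{0,1\}^\ell$, specified below. Encode its values by distinct binary words of equal weight and of length $\ell+O(\log(\ell+2))$. For each position, test the vertices of $A$ whose words have a 1 there. The outcome $y$ is the coordinatewise OR of the words of the defectives in $A$.

If $y$ has the same weight as the words, all these defectives lie in a known fibre $A'$ of $\psi$, and $A'$ replaces $A$. Otherwise only multiple candidates remain. In this case we ask for the first position in which $y$ has a 1 and the word of $v$ has a 0, using a special value where this is undefined. Such a position exists for each defective in $A$. It cannot be the same for all of them, since $y$ would then have a 0 there. So this short question gives a split.

Suppose that $|A|\leq2^\sigma$. Take an injective $\psi$ with $\ell=\lceil\log|A|\rceil$. We get either a find with at most $\Delta$ candidates or a split with at most $M/|A|$ candidates. Both numbers are at most $4dM2^{-\ell}$, and we stop.

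Suppose that $|A|>2^\sigma$. Take $\ell=\sigma$, so that a split leaves at most $M2^{-\ell}$ candidates. Choose the values of $\psi$ independently and uniformly. A nonempty subset of $A$ falls into a given fibre with probability at most $2^{-\sigma}$. For a subset with at least two elements the probability is at most $2^{-2\sigma}$. Apply Proposition~\ref{pr:tail} with $x=\sigma+2$ to three families: the singletons of $A$, the intersections of all candidates with $A$, and the intersections of the multiple candidates with $A$. We have $3\cdot2^\sigma\exp(-x)<1$. Hence, by \eqref{eq:inv} and \eqref{eq:deg}, we can fix $\psi$ so that for every fibre $A'$ that may replace $A$,
\begin{gather*}
|A'|\leq K|A|2^{-\sigma},\qquad \#\{\text{remaining candidates}\}\leq KM2^{-\sigma},\\
\#\{\text{remaining multiple candidates}\}\leq KM\max\left(2^{-3\sigma},|A|^{-1}\right),
\end{gather*}
where $K=2+2d^2x=O_d(n)$. The first inequality gives $|A|^{-1}\leq K2^{-\sigma}|A'|^{-1}$. Thus \eqref{eq:inv} holds for $A'$ with $M'=K^2M2^{-\sigma}$ and $\sigma'=2\sigma$, and we start the next round.

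Since $\sigma$ doubles, there are at most $j$ rounds. Each round except the last has two stages, uses $\sigma+O_d(\log n)$ tests, and decreases $\log M$ by $\sigma-O_d(\log n)$. The last round has at most three stages, uses $\ell+O_d(\log n)$ tests, and leaves at most $4dM2^{-\ell}$ candidates. Here we take $\ell=0$ if it ends at the degree question. Summation gives the claim.
\end{proof}

The third proposition gives a split when the known positive sets cannot be explained by one defective in each cell. We write $[R]=\{1,\ldots,R\}$.

\begin{proposition}\label{pr:cover}
Let $\delta=1/(2d^2)$ and $1\leq R=O_d(n)$. Suppose that there are $c$ cells and that we know sets $B_1,\ldots,B_R$, all of which meet $e$. If every vertex of $e$ lies in at most $(1/c-\delta)R$ of these sets, then two short questions suffice to obtain a split.
\end{proposition}

\begin{proof}
Take $\ell=O_d(\log n)$ with $2R^c\exp(-2\delta^2\ell)<1$. For each $b\in[R]^c$ independently, choose a uniformly random sequence $S_b\in[R]^\ell$. Call $b$ \emph{bad} for $I\subseteq[R]$ if at least $(|I|/R+\delta)\ell$ entries of $S_b$ belong to $I$. By Hoeffding's inequality~\cite{hoeffding}, the probability that some $I$ has at least $R$ bad vectors is at most
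\[
2^RR^{cR}\exp(-2\delta^2\ell R)<1.
\]
Fix sequences for which every $I$ has fewer than $R$ bad vectors.

Let $I_v=\{i:v\in B_i\}$. For a vertex $v$ of the $j$th cell, choose a number $\phi(v)\in[R]$ that is not the $j$th coordinate of any vector bad for $I_v$. Ask $\phi$. If there is no split, the answers in the $c$ cells form a vector $b$ that is not bad for any $I_v$ with $v\in e$.

Now ask which entries of $S_b$ belong to $I_v$. This question has $2^\ell=n^{O_d(1)}$ possible answers. If there were no split again, the defectives of each cell would together cover fewer than $\ell/c$ entries of $S_b$. Then some set $B_i$ would miss $e$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uniform}]
The algorithm consists of at most $2d-1$ phases, each of which ends as soon as a split or a find occurs. Let $F$ and $F'$ be the families of candidates before and after a phase. We show how to complete the phase in $O(\log d)$ stages with $t$ tests, where
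\begin{equation}\label{eq:phase}
t+\log|F'|\leq\log|F|+O_d(\log n).
\end{equation}
The theorem follows by summing \eqref{eq:phase}. Put $M=|F|$. By uniformity, all candidates have the same size $r\leq d$.

\emph{Step 1.} Ask the degree question and suppose that there is no split. Let $A$ be a cell with the largest answer, and denote this answer by $\log\Delta$. All degrees are now at most $\Delta$, and \eqref{eq:deg} holds. For $a=\lceil\log(2dM/\Delta)\rceil$ we have
\[
1\leq a=O_d(n),\qquad |A|\leq2^a,\qquad \Delta\leq4dM2^{-a}.
\]
If there are $r$ cells, no candidate is multiple, and Proposition~\ref{pr:double} with $\sigma=a$ completes the phase. So assume that the number $c$ of cells is at most $r-1$.

\emph{Step 2.} Put
\[
L=\lceil\log(8d)\rceil,\qquad R=\left\lceil\frac{a}{4dL}\right\rceil,\qquad T=2dRL,\qquad \sigma=\left\lceil\frac{R}{8d^4}\right\rceil .
\]
Then $T+\sigma\leq a+O_d(1)$, and therefore
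\begin{equation}\label{eq:small}
\Delta=O_d(M2^{-T-\sigma}).
\end{equation}
Give each vertex $v$ independent labels $\lambda_i(v)\in(0,1]$, $i\in[2dR]$, with
\[
\Pr(\lambda_i(v)>x)=(1-x)^{1/r}.
\]
For each candidate $f$, the minimum of $\lambda_i$ over $f$ is uniformly distributed. The test $\{v:\lambda_i(v)\leq x\}$ compares the minimum over $e$ with $x$. So $L$ steps of binary search find the dyadic interval $J_i$ of length $2^{-L}$ that contains this minimum. We run the $2dR$ searches in parallel, using $L$ stages and $T$ tests. A fixed candidate produces each of the $2^T$ outcomes $y=(J_1,\ldots,J_{2dR})$ with probability exactly $2^{-T}$.

Call $y$ \emph{regular} if $J_i\subseteq(0,1/2]$ for at least $R$ indices $i$. For the first $R$ such indices put $B_i=\{v:\lambda_i(v)\in J_i\}$. These $R$ sets meet every candidate that produces $y$. Call a vertex \emph{heavy} for $y$ if it lies in more than $R/(r-1/2)$ of them.

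Fix a regular $y$, a candidate $f$ and a vertex $v\in f$. Consider one of the $R$ chosen intervals $J_i=(x,x+2^{-L}]$. Given that $\lambda_i>x$ on all of $f$, the vertices of $f$ belong to $B_i$ independently with a probability $p$ that satisfies
\[
(1-p)^r=1-\frac{2^{-L}}{1-x}\geq1-\frac1{4d}.
\]
Consequently, given that $f$ produces $y$, the event $v\in B_i$ has probability
\[
\frac{p}{1-(1-p)^r}\leq\frac1{r(1-p)^r}\leq\frac1{r-1/4}.
\]
Under this conditioning the events for different $i$ are independent. Since $\frac1{r-1/2}-\frac1{r-1/4}\geq\frac1{4d^2}$, Hoeffding's inequality shows that $v$ is heavy with conditional probability at most $\exp(-R/(8d^4))\leq2^{1-\sigma}$. Thus
\begin{equation}\label{eq:heavy}
\Pr(f\text{ produces }y\text{ and contains a vertex heavy for }y)\leq2d\,2^{-T-\sigma}.
\end{equation}

We now change the distribution to exclude irregular outcomes. A label is at most $1/2$ with probability $1-2^{-1/r}\geq1/(2d)$. The number of such labels at a vertex is binomial with mean at least the integer $R$, so it is at least $R$ with probability at least $1/2$. Condition every vertex on this event. Different vertices remain independent, and every candidate now produces a regular outcome. The probability of any event determined by the labels of one candidate grows by a factor of at most $2^d$.

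For every regular $y$, apply Proposition~\ref{pr:tail} with $x=T+1$ twice: to count the candidates that produce $y$, and to count those that also contain a heavy vertex. We have $2^{T+1}\exp(-T-1)<1$. By \eqref{eq:small} and \eqref{eq:heavy}, there are labels for which, for all regular $y$, the two counts are at most
\[
M_1=KM2^{-T}\qquad\text{and}\qquad M_12^{-\sigma},
\]
respectively, where $K=O_d(n)$. Fix such labels and perform the searches. Note that $T+\log M_1=\log M+O_d(\log n)$.

\emph{Step 3.} Ask whether a vertex is heavy for the observed outcome. If this gives a split, then \eqref{eq:phase} holds. If no defective is heavy, Proposition~\ref{pr:cover} applies, because
\[
\frac1{r-1/2}\leq\frac1{r-1}-\frac1{2d^2}\leq\frac1c-\delta .
\]
We obtain a split, and again \eqref{eq:phase} holds. Otherwise every remaining candidate contains a heavy vertex, so at most $M_12^{-\sigma}$ candidates remain. Apply Proposition~\ref{pr:double} to the cell $A$ with the parameters $a$, $\sigma$ and $M_1$. Since $a/\sigma\leq32d^5L$, this takes $O(\log d)$ stages and gives \eqref{eq:phase}.
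\end{proof}

\section*{Algorithms for non-uniform and partite hypergraphs}

Uniformity was needed only to create the initial surplus. In general we can pay for it with extra tests.

\begin{theorem}\label{th:rank}
Let $0<\eps\leq1/2$. In any hypergraph of rank $d$ the defective edge can be found in $O(d\log(d/\eps))$ stages with at most
\[
(1+\eps)\log|E|+O_d\bigl(\log(1/\eps)\log\log|E|\bigr)
\]
tests.
\end{theorem}

\begin{proof}
Put $a=n+\lceil\log d\rceil$ and $\sigma=\lceil\eps n/(2d)\rceil$. In a phase that starts with the family $F$ of candidates, apply Proposition~\ref{pr:double} to any cell with $M=2^\sigma|F|$. Its assumptions hold trivially, and $j=O(\log(d/\eps))$. We get $t+\log|F'|\leq\log|F|+\sigma+O_d(j\log n)$. Sum this over the at most $2d-1$ phases.
\end{proof}

When the defectives are separated from the start, no surplus is needed, and it is enough to iterate the degree argument of~\cite{note}. A random partition separates them with high probability, as in~\cite{dm}.

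\begin{theorem}\label{th:partite}
The defective edge can be found with $\log|E|+O_d(\log\log|E|)$ tests
\begin{enumerate}
\item in $2d-1$ stages, if the hypergraph is $d$-partite;
\item in $2d$ stages by a randomized algorithm with error probability at most $d^2/\log|E|$, if the hypergraph has rank $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case take the parts as the initial cells. There are no multiple candidates and no splits. So Proposition~\ref{pr:double} with $\sigma=a$ finds one vertex in two stages and gives \eqref{eq:phase}. For the last vertex the degree question is unnecessary, since the candidates are then distinct singletons.

In the second case ask a uniformly random question $\phi\colon V\to[n]$. With probability at least $1-d^2/n$ it is injective on $e$. Keep only the candidates that have exactly one vertex in each cell, and run the first algorithm on them. Stop if no candidate remains.
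\end{proof}

\section*{Linear lower bound on the number of stages}

\begin{theorem}\label{th:linear}
Fix $d\geq2$ and $s\geq1$, and put $h=\lfloor d/2\rfloor$. There is a sequence of $d$-partite hypergraphs with $|E|\to\infty$ on which every randomized $s$-stage algorithm with error probability $o(1)$ needs at least
\[
\left(1+\frac1{4s}-\frac2h-o(1)\right)\log|E|
\]
tests. In particular, fewer than $h/8$ stages do not attain the counting bound.
\end{theorem}

In our hypergraph an edge consists of two halves, and the algorithm does not know how the uncertainty is divided between them. In one stage it can safely learn only slightly more about either half. On the other hand, group tests always reveal a lot about at least one half.

\begin{proof}
Assume that $d=2h$; for odd $d$ add one common vertex to all edges. Take $2h$ parts of size $2^a$, where $a\to\infty$. Put
\[
n=ha,\qquad K=n^22^a,\qquad k=a+\lceil3\log n\rceil,
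\]
so that $2^k\geq nK$. Let $U=[2^a]^h$. We identify a set with one vertex in each part with a pair $(u,v)\in U\times U$.

\emph{Strategies.} A \emph{strategy} is a deterministic $s$-stage testing scheme on these vertices that is defined for every sequence of answers and always makes exactly $N$ tests, where $n\leq N\leq2n$. Put $\gamma=N-n+2k$. A \emph{history} $y$ of level $i$ is a sequence of answers to the first $i$ stages, and $|y|$ is its length. The histories of one level form a prefix code, so $\sum_y2^{-|y|}\leq1$.

Let $f_y(u)$ be the fraction of $v\in U$ for which $(u,v)$ is consistent with $y$. Define $g_y(v)$ symmetrically. Say that $u$ is \emph{exposed} at a history $y$ of level $i$ if
\[
f_y(u)>2^{i\gamma-|y|},
\]
and similarly for $v$. Nothing is exposed at level 0.

For a history $y$ of level $i-1$ define a function $w_y$ on $U$. If $u$ is exposed at $y$, put $w_y(u)=0$. Otherwise let $w_y(u)$ be the sum of $f_z(u)$ over the extensions $z$ of $y$ to level $i$ at which $u$ is exposed. Since $w_y\leq f_y$, we have $0\leq w_y\leq2^{(i-1)\gamma-|y|}$.

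\emph{The hypergraph.} For all strategies with $s\gamma\leq n$, collect the following functions from $U$ to $[0,1]$:
\begin{itemize}
\item the functions $2^{|y|-(i-1)\gamma}w_y$;
\item for each $u$ and each history $z$, the indicator of the set of all $v$ such that $(u,v)$ is consistent with $z$;
\item the same functions with the roles of the two halves exchanged.
\end{itemize}
Each function is determined by a list of at most $2n$ tests and by $O(n)$ further bits. For $w_y$ the list consists of the tests along $y$ and those of the next stage. A test is described by $2h2^a$ bits, so for large $a$ there are at most $2^K$ functions.

For $b=0,\ldots,n$ choose a uniformly random set $X_b\subseteq U$ of size $2^b$. Let $\overline w$ denote the mean of $w$ on $U$. With positive probability, all $b$ and all collected functions $w$ satisfy
\begin{equation}\label{eq:sample}
\sum_{u\in X_b}w(u)\geq2^{b-1}\overline w-8K.
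\end{equation}
Indeed, \eqref{eq:sample} is trivial if $2^b\overline w\leq16K$. Otherwise it fails with probability at most $\exp(-2K)$ by the Chernoff bound, which is valid for sampling without replacement~\cite{hoeffding}. Fix such sets and let
\[
E=\bigcup_{b=0}^nX_b\times X_{n-b}.
\]
Then $2^n\leq|E|\leq(n+1)2^n$.

Consider a randomized $s$-stage algorithm for $E$ with at most $N$ tests and error probability $o(1)$. Counting gives $N\geq n$, and we may assume that $N\leq2n$. We will prove that
\begin{equation}\label{eq:goal}
s\gamma\geq n/4-2.
\end{equation}
This implies the theorem, since $N=n+\gamma-2k$ and $k=(1+o(1))n/h$.

We may assume that $s\gamma\leq n$. Then $b_i=(i-1)\gamma+k\leq n$ for $i\in[s]$. By averaging, fix the random choices so that the algorithm errs on a fraction $o(1)$ of each of the $2s$ sets $X_{b_i}\times X_{n-b_i}$ and $X_{n-b_i}\times X_{b_i}$. Make it stop on histories that are inconsistent with $E$, and pad it with empty tests. We obtain a strategy. Run it on a uniformly random pair $(u,v)\in U\times U$, which need not be an edge.

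\emph{Exposure is unlikely.} Fix $i$ and put $b=b_i$. Let $P_i$ be the probability that $u$ is exposed after stage $i$ but not after stage $i-1$. Then $P_i=\sum_y\overline{w_y}$, where $y$ runs over the histories of level $i-1$.

Suppose that some $u\in X_b$ is exposed at a history $z$ of level $i$. Then
\[
2^{n-b}f_z(u)>2^{n+\gamma-k-|z|}=2^k2^{N-|z|}\geq nK2^{N-|z|}.
\]
By \eqref{eq:sample}, at least $2^{n-b-1}f_z(u)-8K$ edges $(u,v)$ with $v\in X_{n-b}$ are consistent with $z$. Only $N-|z|$ tests remain, so at most $2^{N-|z|}$ of these edges are identified correctly. For $n\geq36$ the strategy therefore errs on at least $2^{n-b-2}f_z(u)$ of them.

Sum over all such $u$ and $z$, and apply \eqref{eq:sample} again. The fraction of errors on $X_b\times X_{n-b}$ is at least
\[
2^{-b-2}\sum_y\sum_{u\in X_b}w_y(u)
\geq2^{-b-2}\sum_y\left(2^{b-1}\overline{w_y}-8K2^{(i-1)\gamma-|y|}\right)
\geq\frac{P_i}8-\frac2n .
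\]
Hence $P_i=o(1)$. The same argument applies to $v$. Thus, with probability $1-o(1)$, neither half is exposed at the final history $y$, and so
\begin{equation}\label{eq:up}
f_y(u)g_y(v)\leq2^{2s\gamma-2N}.
\end{equation}

\emph{The halves predict the answers.} Given $u$, define a probability distribution $p_u$ on final histories by answering the tests as follows. A test that meets $u$ is positive. Any other test is negative with probability $3/5$ and positive with probability $2/5$. Define $q_v$ in the same way from $v$.

Let $y$ be the true final history of $(u,v)$. A negative test contributes the factor $9/25$ to $p_u(y)q_v(y)$. A positive test meets $u$ or $v$, so it contributes at least $2/5$. Therefore $p_u(y)q_v(y)\geq(9/25)^N\geq2^{-3N/2}$.

Given $u$, a final history $y$ occurs with probability $f_y(u)$. Since $\sum_yp_u(y)=1$, the event $f_y(u)<p_u(y)/4$ has probability at most $1/4$. The same holds for the event $g_y(v)<q_v(y)/4$. So with probability at least $1/2$,
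\begin{equation}\label{eq:down}
f_y(u)g_y(v)\geq2^{-3N/2-4}.
\end{equation}
Some pair satisfies both \eqref{eq:up} and \eqref{eq:down}. This gives $s\gamma\geq N/4-2$ and proves \eqref{eq:goal}.
\end{proof}

\section*{Lower bounds for rank 3 and for graphs}

Both bounds of this section concern deterministic algorithms. They use two families of edges for which no test is balanced simultaneously. Call a test \emph{unbalanced} for a family if the fraction of its members that the test misses lies outside $(0.45,0.55)$.

\begin{proposition}\label{pr:two}
Suppose that an algorithm with at most $N$ tests has made $T$ tests and that its next stage consists of $t$ tests. Let $E_1$ and $E_2$ each consist of at least $m>0$ edges consistent with the results so far. If every test of this stage is unbalanced for $E_1$ or for $E_2$, then $t\leq300(N-T-\log m)$.
\end{proposition}

\begin{proof}
For one of the two families at least $t/2$ tests are unbalanced. Choose an edge of this family uniformly at random. The binary entropy of $0.45$ is less than $1-1/150$, so the outcome of the stage has entropy at most $t-t/300$. Hence some outcome is produced by at least $m2^{-t+t/300}$ edges. The remaining tests must distinguish these edges, so $m2^{-t+t/300}\leq2^{N-T-t}$.
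\end{proof}

\begin{theorem}\label{th:three}
There are arbitrarily large hypergraphs with edges of sizes 2 and 3 on which, for every $s$, each deterministic $s$-stage algorithm needs at least
\[
\left(1+\frac{601^{-s}}8\right)\log|E|-3
\]
tests.
\end{theorem}

\begin{proof}
Let $n$ be a large even number and let $|V|=Q=2^{n/2}$. Take all pairs as edges, and take each triple independently with probability $3/Q$. Let $m_r(W)$ be the number of edges of size $r$ inside $W\subseteq V$. By the Chernoff bound and a union bound over the $2^Q$ sets $W$, we can choose the triples so that
\begin{equation}\label{eq:quasi}
m_r(W)=\frac{Q^2}2\left(\frac{|W|}Q\right)^r+O(Q^{3/2})\qquad\text{for all $W$ and $r=2,3$.}
\end{equation}
In particular, $\log|E|=n+o(1)$. Consider an $s$-stage algorithm with at most $n+\rho$ tests, where $\rho\geq0$.

An adversary maintains a set $A$, initially $V$, such that every test made so far contains $A$ or is disjoint from it. The tests of a new stage divide $A$ into classes of vertices that lie in the same tests. The adversary keeps a largest class and answers accordingly. After $T$ tests we have $|A|\geq Q2^{-T}$, and all edges inside $A$ are consistent with the answers.

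Suppose that $T\leq n/15$. For $W=A$ the main term of \eqref{eq:quasi} is at least $2^{n-3T-1}\geq Q^{8/5}/2$, so it dominates the error term. Thus $m_r(A)\geq2^{n-3T-2}$ for $r=2,3$, and the algorithm cannot stop yet.

Moreover, a test that misses a fraction $q$ of $A$ misses a fraction $q^r+o(1)$ of the edges of size $r$ inside $A$. If $q\geq3/4$, then $q^2\geq9/16>0.55$. If $q\leq3/4$, then $q^3\leq27/64<0.45$. So Proposition~\ref{pr:two} applies, and the next stage has at most $300(\rho+2+2T)$ tests.

Hence, as long as $T\leq n/15$, a stage multiplies $T+(\rho+2)/2$ by at most 601. Since $T$ must exceed $n/15$ within $s$ stages, we obtain $601^s(\rho+2)/2\geq n/15$. The theorem follows.
\end{proof}

\begin{theorem}\label{th:graphs}
There are arbitrarily large graphs on which every deterministic 2-stage algorithm needs at least $(1+10^{-7})\log|E|$ tests. Consequently, $s(2)=3$.
\end{theorem}

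\begin{proof}
We use the following theorem of Coppersmith and Shearer~\cite{cs}. If a family of subsets of $[N]$ of equal size is such that different pairs of members have different unions, then it has at most $2^{(0.4998+o(1))N}$ members.

Let $n$ be a large even number and let $Q=2^n$. On a set $V_0$ of $Q$ vertices take each pair as an edge independently with probability $2n/Q$. As before, we can choose these edges so that every $W\subseteq V_0$ spans $n|W|^2/Q+O(Q\sqrt n)$ of them. Add a new vertex joined to all of $V_0$, which gives a star with $Q$ edges. Add also a disjoint clique on $2^{n/2}$ vertices. Then $\log|E|=n+O(\log n)$.

Consider a 2-stage algorithm with at most $N=n+\rho$ tests. We may assume that $N\leq2n$. A test that contains the centre of the star is unbalanced for the star. Any other test misses some fraction $q$ of the star and a fraction $q^2+o(1)$ of the edges inside $V_0$, so it is unbalanced for one of these families. By Proposition~\ref{pr:two} with $T=0$ and $m=2^n$, the first stage has at most $300\rho$ tests.

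Hence at least $2^{n/2-300\rho}$ vertices of the clique lie in exactly the same tests of the first stage. All pairs of them give the same outcome, and the second stage must distinguish these pairs. At least a fraction $1/(N+1)$ of these vertices lie in the same number of tests of the second stage. The quoted theorem gives
\[
n/2-300\rho\leq0.4998(n+\rho)+o(n).
\]
Thus $\rho\geq6\cdot10^{-7}n$ for large $n$, which proves the lower bound. Three stages attain the counting bound on all graphs by~\cite[Theorem~3]{note}, so $s(2)=3$.
\end{proof}

\end{document}
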